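# Recursive Memoization without Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

In recursive memoization (Pfeffer 2007), the recursive calls of a probabilistic program are answered with values drawn from a cache. Cached values share ancestors, so the samples are biased. This paper asks whether the bias is the price of the savings, and shows that it is not. We divide the cache into rows and keep one integer with each value. For any almost surely terminating discrete program, and any finite schedule of stores fixed in advance, every cached value then has exactly the right distribution, however small the cache. If the expected running time is finite, the query is bounded, and the draws are spread out over a row, then the cost and mean squared error match those of the biased sampler as the rows kept grow in length and number. We also show that a universally unbiased scheme that fixes its reuses in advance can need an exponentially large cache to match what ours achieves with a polynomial one.

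---

One sample from a recursive program may require many calls. Pfeffer (2007) proposed to execute only the topmost call, to draw the results of the others from a cache, and to add the new result to the cache. The method gives up a basic property of sampling, since a value no longer has the distribution that the program defines. Pfeffer accepts this bias and argues that it fades in the long run. We ask whether it has to be there at all.

It is easy to remove the bias by giving up the savings. We could reuse only values that were computed from scratch. We could also trace the ancestry of every value and repair the overlaps, but the ancestry is about as large as the computation we hoped to avoid. What we want is a sampler that does constant work per reuse, builds freely on reused values, and is as accurate as the biased one. This paper gives such a sampler.

The closest relative of recursive memoization is the population dynamics algorithm (Mézard & Parisi 2001), whose distribution is known to become correct as the pool grows, under suitable conditions (Olvera-Cravioto 2019). Randomized debiasing (Rhee & Glynn 2015) can turn convergent approximations into unbiased estimates, but these are signed combinations rather than samples. Stuhlmüller and Goodman (2012) handle recursion by solving for whole distributions. Sun *et al.* (2026) share stochastic calls among runs while preserving the law of each run. We know of no earlier way to make a recursive pool exact while keeping its cost and variance.

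Our construction borrows two ideas. The shift method (see Bouleau & Lépingle 1994) runs a simulation on overlapping stretches of one random stream. A packrat parser (Ford 2002) memoizes a result together with the position where it ended. With one entry per row, our sampler is essentially the combination of the two. Long rows are what allow it to match the error of the biased cache. The analysis counts collisions between ancestries, as is done for particle systems (Graham & Méléard 1997; Del Moral, Patras, & Rubenthaler 2009), and the leading variance term has the form familiar from that theory.

## Programs and Plans

A *key* is an (expression, environment) pair that we wish to memoize. There are finitely many keys. The *body* of a key makes discrete random choices, *requests* values of keys one at a time, and returns a value from a countable set. Its behavior may depend on all the answers so far. Computation that is not memoized counts as part of the body.

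In a *plain evaluation*, each request is answered by a new, independent plain evaluation. We assume that plain evaluations terminate with probability one. For key $i$, let $P_i$ be the distribution of the result, let $L_i$ be the number of bodies executed, and let $\theta_i=E[L_i]$. Cost is measured in body executions.

One key is the *query*, and we write $P,L,\theta$ for its quantities. The goal is to estimate $\mu=E_P[f]$, where $f$ takes values in $[0,1]$.

A *plan* describes how a cache is to be used. It consists of:

- entries $t=1,\dots,n$, each with a key $\kappa(t)$, some of which are designated *primers*;
- for each non-primer $t$ and each key $j$ that its body can request, a probability distribution $(w_{ts})$ over the entries $s$ with key $j$;
- a probability distribution $(a_t)$ over the entries with the query key.

The plan is *ordered* if $w_{ts}=0$ whenever $s\ge t$. An *ordinary run* of an ordered plan fills the entries in turn. A primer is filled by plain evaluation. Any other entry $t$ executes its body, answering each request with the value of an entry drawn independently according to $w_t$. With $X_t$ the value of entry $t$, the estimate is $\hat\mu=\sum_t a_tf(X_t)$. The expected cost is

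$$c=\#\{\text{non-primers}\}+\sum_{t\text{ primer}}\theta_{\kappa(t)}.$$

Uniform draws from all earlier entries of the requested key give the sampler analyzed in Pfeffer's theorems. Uniform draws from the previous generation give population dynamics. Plans do not model stores that occur only on some branches of a program.

Let $\beta$ be the largest of the numbers $a_t$ and $w_{ts}$. Draws are *spread out* along a sequence of plans if $\beta=O(1/n)$. This holds for Pfeffer's sampler when the primers of each key make up a fixed fraction of the cache.

## The Basic Idea

Consider a recursive version of one of Pfeffer's examples.

```
let g() = dist [ λ : 0, 1-λ : 1 + reuse g() ] in
let y = reuse g() in
let z = reuse g() in
z - y == 2
```

We need `y` and `z` to be independent. Taking them from different entries is not enough, because one entry may have been computed from the other. Nor can we simply draw `z` again whenever its ancestry overlaps that of `y`. Large values have long ancestries, so the chance of being discarded would depend on the value. We have to know that an entry is safe before we look at it.

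Suppose the cache is built in rows, and an entry for `g()` in row $x$ draws from row $x-1$. We take `y` from row 20 and find that it is 3. This fact is determined by random choices made in rows 20, 19, 18 and 17. Every entry of row 16 is independent of those choices, so we can take `z` from anywhere in row 16.

All we needed to know about the ancestry of `y` was the number 16. The same will be true for branching and mutual recursion.

## Chained Memoization

A *chained run* fills $D$ rows in turn, each laid out according to the plan. The plan need not be ordered. Each value is stored with a *pointer* to the highest row that is safe to use after it. The parameter $W\ge1$ is the number of earlier rows kept. Entry $t$ of row $x$ is filled as follows.

```
fill(x, t):
  p := x - 1
  if t is a primer then
    v := plain(κ(t))
  else
    v := result of the body of κ(t), where
         a request for key j is answered by
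           if p ≥ max(1, x - W) then
             draw an entry s of key j from w_t
             (answer, p) := cache[p, s]
           else                        // fall back
             answer := plain(j); p := 0
  cache[x, t] := (v, p)
```

With $X_{x,t}$ the stored value, the estimate is

$$\hat\mu_D=\frac1D\sum_{x=1}^D\sum_t a_tf(X_{x,t}).$$

A reuse takes one draw and one lookup, as it does in an ordinary run. The only change is the choice of row.

## Variations

### Bounded caches

Pfeffer asks what happens when old values are cycled out. Here rows below $x-W$ are never read again, so $(W+1)n$ entries suffice. We will see that a small $W$ adds cost but no bias, and that when expected running times are finite the error tends to zero even with $n$ and $W$ fixed. In contrast, averaging independent ordinary runs of a fixed size leaves their bias intact.

### Handling observations

We treat `Reject` as a value, which a body returns when an observation fails or a request is answered with `Reject`. It is stored with a pointer like any other value. By Theorem 1 below, the fraction of successful query entries is an unbiased estimate of the probability of the observations. Each such entry, given that it succeeds, has exactly the posterior distribution.

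## General Programs

We first show that chaining is exact and that falling back costs little. Define

$$\eta=\frac1D\sum_{x=1}^D\max_i E\big[(L_i-\min(x,W))^+\big].$$

If all the $\theta_i$ are finite, then $\eta\to0$ as $D,W\to\infty$. Note that $\eta$ does not depend on the plan.

**Theorem 1:** *For every plan and all $D,W\ge1$, the chained run terminates with probability one, and each $X_{x,t}$ has distribution $P_{\kappa(t)}$. In particular $E[\hat\mu_D]=\mu$. If all the $\theta_i$ are finite, the expected cost lies between $Dc$ and $(1+\eta)Dc$.*

**Proof:** Call $(x,t)$ an *address*. Give each address an independent *seed*, a sequence of uniform random numbers that supplies all the choices of `fill(x,t)`, including its draws and plain evaluations.

To *replay* an address, run `fill` from its seed, replacing every lookup by a replay of the address looked up. This reproduces the cached value and pointer. We say that the replay *visits* the addresses whose seeds it uses.

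Consider the replay of $(x,t)$. Until the first fallback, the pointer after $k$ visits is $x-k$. Indeed, a visit to row $y$ sets the pointer to $y-1$, and a returning call passes its pointer to its caller. After a fallback the pointer is 0 and there are no further visits. So visit $k$ is in row $x-k+1$, and no address is visited twice.

The next address to be visited is determined by the seeds of the addresses already visited. Given those seeds, its own seed therefore has its original distribution. Thus every body in the replay is executed with new independent choices, and if we ignore the addresses the replay is a plain evaluation of $\kappa(t)$. Termination follows by induction on $x$, and $X_{x,t}\sim P_{\kappa(t)}$.

Suppose the first fallback in the replay occurs after $k$ visits, in a body belonging to row $y\le x$. Then $x-k<\max(1,y-W)$, so $k\ge\min(x,W+1)$. Each visit accounts for a body execution that is not part of a fallback. The replay executes a number of bodies distributed as $L_{\kappa(t)}$, so the fallbacks of `fill(x,t)` cost at most $E[(L_{\kappa(t)}-\min(x,W))^+]$ in expectation. Summing over addresses gives at most $Dn\eta\le Dc\eta$. The remaining work has expected cost $Dc$. ∎

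Exactness would be of little use if it increased the variance. To compare the two kinds of run, we measure how much each entry influences the estimate.

Take a plain evaluation of the query, with result $X$, and label it according to the plan. The topmost execution gets an entry drawn from $a$. A request made by an execution with non-primer label $t$ gets a label drawn from $w_t$. Executions below a primer get no label. We again call the labeled executions visits, and number them in the order in which they start.

Let $u_{ks}$ be the probability that visit $k$ exists and has label $s$. Then

$$u_{ks}\le\beta\Pr(L\ge k),\qquad \sum_su_{ks}\le\Pr(L\ge k).\tag{1}$$

For $z$ in the support of $P_{\kappa(s)}$, let $G_{ks}(z)$ be the expectation of

$$(f(X)-\mu)\,\mathbf 1\{\text{visit }k\text{ has label }s\}$$

when that visit is forced to return $z$. Define

$$g_s=\sum_{k\ge1}G_{ks},\qquad V=\sum_s\operatorname{Var}(g_s),$$

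where the variance of $g_s$ is taken under $P_{\kappa(s)}$. Since $|G_{ks}|\le u_{ks}$, we have $|g_s|\le\beta\theta$ and $V\le\beta\theta^2$. Finally, let

$$\varepsilon=\min_{r\in\{1,2,\dots\}}\big(E[L;\,L>r]+r^3\beta\big).$$

For a fixed program with finite $\theta$, we have $\varepsilon\to0$ as $\beta\to0$.

**Theorem 2:** *Suppose all the $\theta_i$ are finite.*

*(a) For every plan, $E(\hat\mu_D-\mu)^2\le2\beta\theta^2/D$, and*
$$\Big|\sqrt{D\,E(\hat\mu_D-\mu)^2}-\sqrt V\Big|\le4\sqrt{\beta\theta(\varepsilon+\eta)}.$$

*(b) For every ordered plan whose ordinary run terminates with probability one,*
$$\Big|\sqrt{E(\hat\mu-\mu)^2}-\sqrt V\Big|\le6\sqrt{\beta\theta\varepsilon}.$$

*Hence, for a fixed program and plans as in (b) with $\beta=O(1/n)$,*
$$nD\,E(\hat\mu_D-\mu)^2-n\,E(\hat\mu-\mu)^2\longrightarrow0$$
*as $n,D,W\to\infty$ at any relative rates.*

The termination condition in (b) is automatic when each body makes a bounded number of requests.

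**Proof:** We treat both kinds of run together. In an ordinary run the addresses are the entries, with seeds and replays defined as before. A *random root* is an entry drawn from $a$, together with a uniform row in the chained case. The estimate is the average of $f$ over the value at a random root.

*Traces.* An *ideal evaluation* is a replay from a random root in which every visit receives a new seed, even if its address has occurred before. Its *trace* $\tau$ records the tree of visits, their addresses, and the choices made at each. Let $\pi(\tau)$ be its probability, $|\tau|\le L$ its number of visits, and $f(\tau)$ the value of $f$ at its result.

The probability $\pi(\tau)$ is the probability of the root address times one factor per visit, namely the probability of the choices recorded there. For a visit $v$, let $\tau_v$ be the subtrace rooted at $v$, and let $\pi(\tau_v)$ be the product of its factors.

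A trace is *simple* if its addresses are distinct. In the chained case all traces are simple. Put $\gamma=\beta\theta$ in the ordinary case and $\gamma=\beta\theta/D$ in the chained case. An ideal evaluation has two properties:

(A) Given the past, the next visit is to any specified address with probability at most $\beta$.

(B) The expected number of visits to any specified address is at most $\gamma$.

Property (B) follows from (1). In the chained case we also use the fact that visit $k$ can be in row $y$ only if the root is in row $y+k-1$.

Now let $T,T'$ be the replays of two independent random roots in the same actual run. A simple trace $\tau$ has $\Pr(T=\tau)=\pi(\tau)$. Two simple traces can occur together only if visits with the same address have the same subtrace. In that case each distinct address contributes its factor once, because seeds are independent. In particular, $\Pr(T=\tau,T'=\tau')$ equals

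$$\begin{array}{ll}\pi(\tau)\pi(\tau')&\text{if they have no common address,}\\[2pt] \pi(\tau)\pi(\tau')/\pi(\tau_v)&\text{if the common addresses are those of }\tau_v.\end{array}\tag{2}$$

*One collision.* A *marked pair* consists of traces $\tau,\tau'$ and visits $v\in\tau$, $v'\in\tau'$ with the same address. Define two measures on marked pairs:

$$M_0=\pi(\tau)\pi(\tau'),\qquad M_1=\frac{\pi(\tau)\pi(\tau')}{\pi(\tau_v)}\,\mathbf 1\{\tau_v=\tau'_{v'}\}.$$

In both, we draw $\tau$, start a second ideal evaluation, and sum over ways of marking one of its visits to an address of $\tau$. Under $M_1$ the marked visit is answered with a copy of $\tau_v$. Both measures are symmetric in the two traces. By (B), each gives $\tau$ a marginal mass of at most $\gamma|\tau|\pi(\tau)$.

Let $\psi=(f(\tau)-\mu)(f(\tau')-\mu)$. For an address $\alpha$, define $H_\alpha$ in the same way as $g_s$, but using visits of the ideal evaluation to $\alpha$. Once a visit has returned, the conditional distribution of the final result depends on its subtrace only through the returned value. That value has distribution $P_j$, where $j$ is the key of $\alpha$. Summing first over the parts of the traces outside the marked subtraces gives

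$$\int\psi\,dM_1-\int\psi\,dM_0=\sum_\alpha\big(E[H_\alpha^2]-E[H_\alpha]^2\big)=\sum_\alpha\operatorname{Var}(H_\alpha).\tag{3}$$

*Further collisions.* Call a marked pair *clean* if both traces are simple and their only common addresses are that of $v$ (for $M_0$) or those of $\tau_v$ (for $M_1$). We claim that under either measure the other pairs have mass at most $3\gamma\varepsilon$.

Let $r$ attain the minimum in $\varepsilon$. By the marginal bound and (A), the pairs in which $\tau$ has more than $r$ visits or is not simple have mass at most

$$\gamma E[L;L>r]+\gamma r\cdot r^2\beta/2.$$

The same holds for $\tau'$.

Now fix a simple $\tau$ with $|\tau|\le r$. A *hit* is a visit of the second evaluation to an address of $\tau$, not counting visits strictly inside a copied subtrace. Each remaining unclean pair has at least two hits among at most $r$ visits. A first hit occurs with probability at most $\gamma r$, by (B). After it, the expected number of hits within $r$ further visits is at most $r^2\beta$, by (A). So the pairs whose mark is the first hit contribute at most $\gamma r^3\beta$, and so do those whose mark is a later hit. The total is at most $2\gamma E[L;L>r]+3\gamma r^3\beta$, which proves the claim.

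We need a similar bound for the actual run. If $T,T'$ are simple, their common addresses form a union of complete subtraces. Given a simple $T=\tau$, the replay $T'$ behaves as an ideal evaluation, except that it copies a subtrace at each hit, until it first repeats an address. So the probability that both are simple, that they meet, and that $|T|>r$ is at most $\gamma E[L;L>r]$. By symmetry the same holds with $|T'|>r$. The probability that both are simple, have at most $r$ visits, and give two hits is at most $\gamma r\cdot r^2\beta$. Thus simple pairs with more than one maximal common subtrace have probability at most $2\gamma\varepsilon$.

*The second moment.* Let $\phi(\tau)=f(\tau)-\mu$ for simple $\tau$, and $\phi(\tau)=0$ otherwise. Let $A=E[\phi(T)\mid\text{seeds}]$. Then

$$E[A^2]=E[\phi(T)\phi(T')],\qquad E[A]^2=\sum_{\tau,\tau'}\pi(\tau)\pi(\tau')\phi(\tau)\phi(\tau').$$

By (2), pairs with no common address contribute equally to the two expressions. What remains of the first is the integral of $\psi$ over the clean pairs of $M_1$, up to $2\gamma\varepsilon$. What remains of the second is the integral over the clean pairs of $M_0$, up to $3\gamma\varepsilon$. Extending each integral to all marked pairs changes it by at most $3\gamma\varepsilon$. So (3) gives

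$$\Big|\operatorname{Var}(A)-\sum_\alpha\operatorname{Var}(H_\alpha)\Big|\le11\gamma\varepsilon.\tag{4}$$

More crudely, the simple pairs that meet have mass at most $\gamma\theta$ in each expression, so $\operatorname{Var}(A)\le2\gamma\theta$.

*Part (a).* Here $A=\hat\mu_D-\mu$ and $E[A]=0$, so the crude bound is the first assertion.

For the second, $DH_{(y,s)}$ is a sum over $k\le D-y+1$, in which term $k$ comes from the root row $y+k-1$. If $k\le W$, no fallback can precede visit $k$, and the term equals $G_{ks}$. Every other term is at most $u_{ks}$ in absolute value, since falling back only removes visits. Hence

$$\|DH_{(y,s)}-g_s\|_\infty\le2\sum_{k>\min(W,\,D-y+1)}u_{ks}.$$

Both functions are bounded by $\beta\theta$, so their variances differ by at most $2\beta\theta$ times this quantity. Summing over $s$ with (1), and averaging over $y$, we get

$$\Big|D\sum_\alpha\operatorname{Var}(H_\alpha)-V\Big|\le4\beta\theta\eta.$$

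With (4), this gives $|D\operatorname{Var}(A)-V|\le\beta\theta(11\varepsilon+4\eta)$. Now use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

*Part (b).* Here $H_s=g_s$, but we must account for traces that are not simple. Let $b$ be their probability. Drawing the plain evaluation first and its labels afterwards shows that

$$b\le E[\min(1,\beta L^2)]\le\beta E[L^2;L\le r]+\sqrt\beta\,E[L;L>r].$$

Since $E[L^2;L\le r]\le\min(r^2,r\theta)$, we have $b^2\le2\gamma\varepsilon$. Also $|E[A]|\le b$, because $f-\mu$ has mean zero under $\pi$. So (4) gives $|E[A^2]-V|\le13\gamma\varepsilon$.

Write $\hat\mu-\mu=A+R$. Then $E[R^2]$ is at most the probability that neither $T$ nor $T'$ is simple. Follow $T$ until it first repeats an address, and let $S$ be the set of addresses seen. The replay $T'$ is ideal until it enters $S$ or repeats an address. It therefore enters $S$ first with conditional probability at most $\gamma|S|$, and repeats first with conditional probability at most $b$. Splitting at $|S|=r$ and using (A),

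$$E[R^2]\le b^2+\gamma E\big[|S|;\,T\text{ not simple}\big]\le b^2+\gamma\varepsilon\le3\gamma\varepsilon.$$

The triangle inequality in $L^2$ gives (b), as $\sqrt{13}+\sqrt3<6$.

The last assertion of the theorem follows because $n\beta$ and $nV$ are bounded, while $\varepsilon,\eta\to0$. ∎

## Larger Examples

### The original sampler

Take one key and $N=\lceil\xi n\rceil$ primers, for a fixed $\xi\in(0,1)$. Let $a_t=1/n$, and let each non-primer draw uniformly from all earlier entries.

For a bounded function $g$, let $Kg(z)$ be the sum over $l$ of the expectation of $g(\text{result})\mathbf 1\{\text{the body makes an }l\text{th request}\}$, when that request is answered with $z$ and the others plainly. The operator $K$ is bounded, because the expected number of requests is finite. Classifying visits by their parents gives

$$g_s=a_s(f-\mu)+\sum_{t\text{ non-primer}}w_{ts}Kg_t.$$

For this plan the solution is $ng_s=\prod_{j=\max(s,N)}^{n-1}(I+K/j)\,(f-\mu)$. The product equals $(n/\max(s,N))^K+O(1/n)$ in operator norm, so

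$$nV\longrightarrow v=\int_0^1\operatorname{Var}\big(\max(u,\xi)^{-K}(f-\mu)\big)\,du.$$

Now compare one ordinary run with $nD$ entries to a chained run with $D$ rows of $n$ entries, where $n,D,W\to\infty$. By Theorems 1 and 2, both have expected cost $(1-\xi+\xi\theta+o(1))nD$ and mean squared error $(v+o(1))/(nD)$. The chained run has no bias at any size.

### Dispensing with primers

A chained plan need not be ordered, so it needs no primers. Give key $j$ a total of $n_j$ entries, and make all draws uniform. Let $h_j$ be the sum of the $g_s$ over entries with key $j$. Without primers every execution is a visit, so $h_j$ depends only on the program and $f$. Then

$$V=\sum_j\operatorname{Var}(h_j)/n_j.$$

By choosing the proportions $n_j/n$, we can bring the limiting product of cost and variance arbitrarily close to

$$\Big(\sum_j\sqrt{\operatorname{Var}(h_j)}\Big)^2.$$

By the Cauchy–Schwarz inequality, no plan without primers has a smaller $nV$. The corresponding product for plain sampling is $\theta\operatorname{Var}(f)$.

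For example, let key 0 be a fair bit, let key $j$ be the majority of three values of key $j-1$, and let the query be the value of key $d$. There are $3^{d-j}$ executions of key $j$, each decisive with probability $2^{-(d-j)}$. So $\sqrt{\operatorname{Var}(h_j)}=\frac12(3/2)^{d-j}$, and the displayed quantity is less than $(9/4)^{d+1}$. Plain sampling gives at least $3^d/4$. In long runs the saving is exponential in $d$, and every sample is exact.

### Dispensing with pointers

Could a clever choice of reuses, made in advance, do the work of the pointer? Consider programs with one key and at most two requests per body. A *wired scheme* evaluates $N$ primers, and gives each of its finitely many other entries two earlier entries to answer its requests. The wiring may have any joint distribution that is independent of the program's random choices. The estimate is $\sum_t a_tf(X_t)$, for a fixed probability distribution $a$. The scheme is *universally unbiased* if it is unbiased for every $f$ and every such program with finite $\theta$.

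Our test program computes the height of a random tree, capped at $d\ge2$.

```
let g() = dist [ 1-q : 0,
                 q   : min(d, 1 + max(reuse g(), reuse g())) ]
```

Here $q=(1-1/\theta)/2$ with $\theta\ge d$, and $f$ indicates the value $d$. Let $\rho_k$ be the probability that the height is at least $k$. From $\rho_{k+1}=q(2\rho_k-\rho_k^2)$ we get

$$\frac1{\rho_{k+1}}=\frac1{2q}\Big(\frac1{\rho_k}+\frac1{2-\rho_k}\Big),\qquad\text{so}\qquad\frac{(2q)^k}{k+1}\le\rho_k\le\frac2{k+2}.$$

Thus $\mu=\rho_d$ is of order $1/d$.

**Theorem 3:** *On this program, a universally unbiased wired scheme with $N\le2^{d/5-1}$ has a product of cost and variance of at least $\theta\mu(1-\mu)/100$, which is one hundredth of that of plain sampling. For $\theta=d^4$ this is of order $d^3$, while a chained run of size polynomial in $d$ achieves $O(d^2)$.*

**Proof:** Fix an entry $t$ with $a_t>0$, and follow both wires from it down to the primers. We claim that, almost surely, no entry occurs twice in the resulting binary tree.

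To see this, run the scheme on a program that branches with probability $1/4$, gives each node a uniform tag from $\{1,\dots,J\}$, and returns the tagged tree. Query whether two tags agree. The true probability tends to zero as $J\to\infty$. If a repeated entry had positive probability, the expected estimate would have a positive lower bound independent of $J$. This contradicts unbiasedness.

Return to the test program and condition on the wiring. Let $s$ be a primer at depth $k$ in the tree of $t$. Then

$$\operatorname{Cov}(f(X_t),f(X_s))=\mu(1-\mu)\Delta_s,$$

where $\Delta_s=\Pr(X_t=d\mid X_s=d)-\Pr(X_t=d\mid X_s<d)$. By monotonicity $\Delta_s\ge0$.

Couple the two conditional distributions by changing only $X_s$. The value of $f(X_t)$ changes if all $k$ ancestors of $s$ branch, the lower value of $X_s$ is 0, and the $k$ side branches have values below $d-k$. For $k\le d/5$ this gives

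$$\Delta_s\ge q^k\cdot\tfrac12\cdot(1-k\rho_{d-k})\ge\tfrac45\,2^{-k}\cdot\tfrac12\cdot\tfrac12=2^{-k}/5.$$

The numbers $2^{-k}$ sum to 1 over the leaves of the tree. The leaves deeper than $d/5$ contribute at most $N2^{-d/5}\le1/2$. So $\sum_s\Delta_s\ge1/10$.

Let $Z$ be the sum of $f$ over all primers. The covariance of the estimate with $Z$ is at least $\mu(1-\mu)/10$, and $\operatorname{Var}(Z)=N\mu(1-\mu)$. By the Cauchy–Schwarz inequality, the variance of the estimate is at least $\mu(1-\mu)/(100N)$. This holds for almost every wiring, and hence unconditionally. The primers alone cost $N\theta$, which proves the lower bound.

For the chained run, use the uniform plan without primers. The executions at any one depth contribute to $h$ a function of oscillation at most 1. At depth $d$ or more the contribution is constant, because the result is $d$ whatever they return. So $nV=\operatorname{Var}(h)\le d^2/4$.

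The calls form a subcritical branching process with offspring variance at most 1, so $E[L^2]\le\theta^3+\theta^2\le2\theta^3$. Take $n=\theta^{13}$ and $D=W=\theta^4$. Using $r=\theta^4$ gives $\varepsilon\le3/\theta$, and $\eta\le E[L^2]/(2D)\le1/\theta$. By Theorem 2, $nD\operatorname{Var}(\hat\mu_D)\le(d/2+8)^2$. By Theorem 1 the expected cost is at most $2nD$. ∎

## Conclusion

Dependence among cached values need not cause bias. Exactness requires only that the values combined within one sample be independent, and one integer per entry is enough to ensure this. For programs with finite expected running time, bounded queries and spread-out draws, doing so leaves the asymptotic cost and error unchanged.

Exactness holds at every size, but the match in cost and error is asymptotic for a fixed program. Our bounds become informative only when the rows are long and numerous compared with a plain evaluation. A biased cache may therefore still be preferable on small budgets, and we have not run experiments to locate the crossover. It also remains open how to treat stores whose number depends on the values produced, and how much variance can be saved by dealing out the entries of a row in turn instead of drawing them independently.
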